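# THE CRITICAL LINE OF THE HOPFIELD MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the critical capacity $\alpha_c(T)$ of the Hopfield model equals the value predicted by Amit, Gutfreund and Sompolinsky at every temperature $T\ge 1/20$. At a general temperature below one, it was only known to lie in $(0,2]$. We also prove that the capacity is a sharp threshold at every temperature: the free energy at fixed overlap has a well if and only if the load is below $\alpha_c(T)$. The function $\alpha_c$ is continuous down to $T=0$, stays below $0.1383$, and is asymptotic to $\frac{11\sqrt{33}-59}{16}(1-T)^2$ as $T\uparrow1$. The proof starts from the variational formula of Zhou and compares its optimizer with the replica symmetric solution, also where replica symmetry is broken.

**Contents**

1. Introduction
2. The slope of the free energy
3. A uniform bound and the replica symmetric line
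4. The exact capacity
5. Low temperature

## 1. Introduction

Given independent uniform patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$, the Hopfield energy is

$$H_N(\sigma)=-\frac1{2N}\sum_{\mu\le M}(\xi^\mu\cdot\sigma)^2,\qquad \sigma\in\{-1,1\}^N.$$

We work at load $\alpha=\lim M/N>0$ and temperature $T=1/\beta$. Amit, Gutfreund and Sompolinsky [4, 5] predicted that the patterns lie in wells of the free energy exactly on one side of a curve in the $(\alpha,T)$ plane, which runs from about $(0.138,0)$ to $(0,1)$. Zhou [16] characterized the capacity by a variational problem and located the end of this curve at $T=0$ to five digits. For the rest of the curve, his main theorem gives $0<\alpha_c(T)\le2$, and it leaves open whether every smaller load has a well. We identify the curve for $T\ge1/20$, and we show at all temperatures that it is the boundary of the region with wells.

There are two difficulties. First, the capacity involves all overlaps, including those at which replica symmetry is broken. Validating the replica symmetric solution where it is stable therefore gives only a lower bound. Second, at very low temperature the well itself is expected to break replica symmetry, so monotonicity in the load must be proved with no explicit optimizer at hand.

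### 1.1. Free energy at fixed overlap

Let $\Lambda^{\rm R}(m)$ be the limit of

$$\frac1N\,\mathbb E\log 2^{-N}\sum_{\sigma:\ \xi^1\cdot\sigma=Nm_N}e^{-\beta H_N(\sigma)}$$

along attainable overlaps $m_N\to m$. Let $\Lambda(m)$ be the same limit when $\xi^2,\dots,\xi^M$ are standard Gaussian vectors. Both limits exist [16, Theorem 1.1]. We write $\mathcal W_T$ for the set of loads at which there is a *well*, meaning that $\Lambda^{\rm R}(m_2)>\Lambda^{\rm R}(m_1)$ for some $0<m_1<m_2<1$. At $T=0$, the function $\lim_{T\to0}T\Lambda^{\rm R}$ replaces $\Lambda^{\rm R}$. The capacity is $\alpha_c(T):=\sup\mathcal W_T$, with $\sup\emptyset=0$.

By [16, Theorems 1.2(b) and 1.4(a),(b)], the set $\mathcal W_T$ is unchanged if $\Lambda$ replaces $\Lambda^{\rm R}$, and it is empty for $T\ge1$. We use $s=\sqrt\alpha$ as variable, and put

$$F_T(s,m):=T\Lambda(m),\qquad F_0:=\lim_{T\to0}F_T,\qquad d_T(s):=\sup_{0<m<1}\partial_mF_T(s,m).$$

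Each $F_T$ is $C^1$ in $m\in(-1,1)$, so $s^2\in\mathcal W_T$ if and only if $d_T(s)>0$.

### 1.2. The exact capacity

Throughout, $Z$ is a standard Gaussian variable. For $0<T<1$, let $\alpha_{\rm AGS}(T)$ be the largest $\alpha$ for which the equations of [4, 5],

$$m=\mathbb E\tanh\big(\beta m+\beta\sqrt{\alpha r}\,Z\big),\quad q=\mathbb E\tanh^2\big(\beta m+\beta\sqrt{\alpha r}\,Z\big),\quad r=\frac q{(1-\beta+\beta q)^2},\tag{1.1}$$

have a solution with $m>0$. It is a maximum over one real variable; see (3.6).

**Theorem 1.1** (Exact capacity). *If $1/20\le T<1$, then $\mathcal W_T=(0,\alpha_{\rm AGS}(T))$.*

### 1.3. Low temperature

For the remaining temperatures, we prove that the largest slope decreases with the load at a uniform rate.

**Theorem 1.2** (Monotonicity in the load). *Let $0\le T\le1/20$.*

(a) *$\mathcal W_T$ contains $(0,0.134]$.*

(b) *If $0.36\le s_1\le s_2$ and $d_T(s_2)>0$, then $d_T(s_1)\ge d_T(s_2)+(s_2-s_1)/25$.*

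### 1.4. Main theorem

These two results describe the whole critical line, for binary patterns and for Gaussian rows alike.

**Theorem 1.3** (Critical line).

(a) *For every $T\in[0,1)$, $\mathcal W_T=(0,\alpha_c(T))$.*

(b) *On $[1/20,1)$, $\alpha_c=\alpha_{\rm AGS}$, and this function is strictly decreasing. As $T\uparrow1$,*

$$\alpha_c(T)=\frac{11\sqrt{33}-59}{16}\,(1-T)^2+O\big((1-T)^3\big).\tag{1.2}$$

(c) *$\alpha_c(T)<0.1383$ for every $T\ge0$, and $\alpha_c(T)>0.134$ for $T\le1/20$.*

(d) *$\alpha_c$ is continuous on $[0,\infty)$. In particular, $\alpha_c(T)\to\alpha_c(0)$ as $T\to0$.*

With [16, Theorem 1.3(d)], part (a) gives, at every load below $\alpha_c(T)$, a free energy barrier of order $N$ around all patterns simultaneously, with probability at least $1-e^{-cN}$. The identity in (b) is false for small $T>0$ (Remark 5.3), so some cutoff on the temperature is necessary.

### 1.5. Relation to prior work

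The closest result is [16, Theorem 1.4]. Besides the bound $\alpha_c(T)\le2$, it gives $0.138198129\le\alpha_c(0)\le0.13820106$, and wells at $T=0$ for all loads up to the lower end. The same paper places the limit points of $\alpha_c(T)$ as $T\to0$ in that interval. We do not narrow the interval. Our proofs rest on the variational formula of [16], which in turn rests on [2, 7]; all three are preprints. The facts we need are listed in Proposition 2.1. The computer-assisted results of [16] enter only in Remark 5.3.

Bovier and Gayrard [8] found local minima near the patterns, for a related free energy, up to loads of order $(1-T)^2$. Talagrand [15] proved the replica symmetric formula in a region of parameters. Our lower bound on the capacity uses Lopatto's theorem [11] that the de Almeida–Thouless condition [3] implies replica symmetry in the Sherrington–Kirkpatrick model.

The use of the heat equation below the support of the optimizer is taken from [16, Lemmas 4.13 and 5.17]. The equations that we derive from it have the form of the mean-field equations for neurons with a general transfer function [10, 14]. Other shape properties of the Parisi equation are proved by the maximum principle in [12, 16].

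### 1.6. Comparison with physics

The constant in (1.2) is $0.26188\ldots$, which confirms the expansion $T\approx1-1.95\sqrt\alpha$ of [5]. Alessandrelli and Fachechi [1] report numerical evidence that the replica symmetric line is exact for $T>0.05$, and Theorem 1.1 covers this range. They find that the line becomes unstable near $T=0.025$, so our cutoff is probably not optimal.

The replica symmetric line bends back below $T\approx0.023$ [13]. The true line is expected not to do so [1, 13]. We do not prove this, since we do not obtain monotonicity in $T$ on $[0,1/20]$.

### 1.7. Outline of the proof

In Section 2, we express the slope $\partial_mF_T$ through one Gaussian variable and one increasing function $f$. Under replica symmetry, $f$ is a hyperbolic tangent. In general, we show that it is a hyperbolic tangent times an increasing factor. Section 3 uses only that $f$ increases, and obtains the bound $0.1383$.

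In Section 4, a sign change argument shows that the increasing factor can only lower the load at which the slope vanishes. The same sign change proves stability of the relevant solutions of (1.1), and Theorem 1.1 follows. In Section 5, we lower the load and the overlap together and compare two bounds on the free energy at second order. This gives Theorem 1.2.

No computer is needed. The numerical inequalities follow by arithmetic from a few tabulated Gaussian values.

## 2. The slope of the free energy

In this section, we recall the variational formula and reduce the sign of the slope to a one-dimensional inequality.

### 2.1. Paths and the quoted facts

Let $\mathcal Q_\infty$ be the set of bounded nondecreasing right-continuous paths $[0,1)\to\mathbb R_+$, and $\mathcal Q_1$ the set of those bounded by $1$. The law of a path is the image of Lebesgue measure. For $a\in\mathcal Q_\infty$, let $\zeta$ be the distribution function of its law and let $S\ge\sup a$. Let $\phi_a$ solve

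$$-\partial_t\phi_a=\partial_u^2\phi_a+\zeta(t)(\partial_u\phi_a)^2,\qquad \phi_a(S,\cdot)=\log\cosh,$$

and put $U_a:=\partial_u\phi_a$. For $|m|<1$ and $x\in\mathcal Q_1$, set

$$g_m(a):=S+\sup_u\{um-\phi_a(0,u)\},\qquad J_m(x):=\sup_{a\in\mathcal Q_\infty}\Big\{\int_0^1xa-g_m(a)\Big\}.$$

The maximizer in $g_m(a)$ is denoted by $\lambda(a,m)$. Let $dX_t=2\zeta(t)U_a(t,X_t)\,dt+\sqrt2\,dB_t$ with $X_0=\lambda(a,m)$, and let $z_{a,m}(\theta)$ be the value of $\mathbb E\,U_a(t,X_t)^2$ at $t=a(\theta)$. The objects $U_a$, $g_m$, $\lambda$ and $z_{a,m}$ do not depend on $S$. Finally, put

$$D_x(w):=1-\beta\int_0^1\big(1-x(\theta)\vee w\big)\,d\theta,\qquad R_x(w):=\int_0^w D_x^{-2}.$$

The function $D_x$ is nondecreasing, and it is affine in the law of $x$. If $D_x(0)>0$, then Fubini's theorem gives, for every $\tilde x\in\mathcal Q_1$,

$$\int_0^1\frac{D_{\tilde x}-D_x}{D_x^2}\,dw=\beta\int_0^1\int_{x(\theta)}^{\tilde x(\theta)}R_x(v)\,dv\,d\theta.\tag{2.1}$$

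**Proposition 2.1** ([16]). *Let $|m|<1$ and $s,T>0$.*

(a) [16, Lemma 4.8, Proposition 4.1(f)], [9, Theorem 4] *The function $U_a(t,\cdot)$ is odd, concave on $\mathbb R_+$, and smooth with bounded derivatives. It satisfies $|U_a|<1$ and $0<\partial_uU_a\le1$. If $a_n\to a$ in $L^1$ with a common bound, then $U_{a_n}\to U_a$ uniformly.*

(b) [16, Proposition 4.1(a),(b), Lemma 4.8(ii)] *With $\lambda=\lambda(a,m)$,*

$$\partial_mg_m(a)=\lambda,\qquad U_a(0,\lambda)=m,\qquad \partial_uU_a(0,\lambda)=1-\int_0^1z_{a,m}.$$

(c) [16, Proposition 4.1(e)] *$J_m$ is convex in the law of its argument, and $J_m(z_{a,m})=\int_0^1z_{a,m}\,a-g_m(a)$.*

(d) [16, Theorems 4.5 and 4.9] *One has*

$$F_T(s,m)=\frac{m^2}2+\min_{x\in\mathcal Q_1,\ D_x(0)>0}\Big\{TJ_m(x)+\frac{s^2}2\int_0^1\frac{dw}{D_x(w)}\Big\}.\tag{2.2}$$

*The minimizer $x$ is unique, takes values in $[m^2,1)$, and satisfies $x=z_{a,m}$ for $a=\frac12s^2\beta^2R_x(x)$. With $h:=\lambda(a,m)$, one has $\partial_mF_T=m-Th$. The function $h$ is odd in $m$ and continuous in $(m,s,T)$, and $h\ge\operatorname{atanh}m$ for $m\ge0$.*

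(e) [16, Theorem 5.16(a),(d)] *The set $\mathcal W_0$ is open. For fixed $s$, $\partial_mF_T\to\partial_mF_0$ uniformly on compact subsets of $(-1,1)$ as $T\to0$. There is $\bar m<1$ with $\partial_mF_T<0$ on $[\bar m,1)$ for all small $T$.*

By (d), $d_T(s)$ is nonnegative and continuous in $(s,T)\in(0,\infty)^2$, and it is attained in $(0,1)$ when it is positive. By (e), $d_T(s)\to d_0(s)$ as $T\to0$.

### 2.2. The shape of the Parisi solution

For $y>0$ we always write $Y:=y+Z$. Inside an expectation, a function with no argument is evaluated at $Y$. The densities of $Y$ at $t$ and $-t$ have ratio $e^{2yt}$. This gives the Nishimori identity: for odd $\psi$ of polynomial growth,

$$\mathbb E\psi(Y)=\mathbb E[\psi(Y)\tanh(yY)].\tag{2.3}$$

In particular, $\mathbb E\psi\ge0$ if $\psi$ is odd and nonnegative on $\mathbb R_+$. Applying this to $-\tanh''$, we see that for $u,b>0$ the quantity $\mathbb E\tanh(u+bZ)$ is concave in $u$ and nonincreasing in $b$. Applying it to $(\tanh^2)'$, we see that $\mathbb E\tanh^2(u+bZ)$ is strictly increasing in $u>0$.

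**Lemma 2.2.** *Let $a\in\mathcal Q_\infty$ and $t\in[0,S]$. On $u>0$, the ratio $U_a(t,u)/\tanh u$ is nondecreasing and at most $1$. Also $U_a(0,u)\ge\mathbb E\tanh(u+\sqrt{2S}\,Z)$ for $u>0$.*

*Proof.* By Proposition 2.1(a), we may assume that $\zeta$ is a step function. Write $U=U_a$ and $\tau=\tanh$, with primes for derivatives in $u$. We have $-\partial_tU=U''+2\zeta UU'$ and $\tau''=-2\tau\tau'$. Put $V:=\tau-U$ and $W:=U'\tau-U\tau'$. Using $W'=\tau(U''+2\tau'U)$, we find on $u>0$

$$\begin{aligned}-\partial_tV&=V''+2\zeta UV'+2\zeta\tau'V+2(1-\zeta)\tau\tau',\\ -\partial_tW&=W''+\Big(2\zeta U-\frac{2\tau'}\tau\Big)W'+(2\zeta U'-2\tau')W+4\tau\tau'U(\tau-\zeta U).\end{aligned}$$

Both functions vanish at $u=0$ and at $t=S$. They are bounded below by $\tau-1$ and $-\tau'$ respectively, and these bounds tend to $0$ at infinity. In both equations the coefficient of order zero is at most $2$.

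If $V$ took a negative value, then $e^{3t}V$ would have a negative minimum at a point with $u>0$ and $t<S$. There the right derivative in $t$ satisfies $-\partial_tV\le3V$, while the equation gives $-\partial_tV\ge2V$. This is impossible, so $U\le\tau$. The last term in the equation for $W$ is then nonnegative, and the same argument gives $W\ge0$. This proves the first claim.

For the second claim, Duhamel's formula gives

$$U(0,u)=\mathbb E\tanh(u+\sqrt{2S}\,Z)+2\int_0^S\zeta(t)\,\mathbb E(UU')(t,u+\sqrt{2t}\,Z)\,dt,$$

and the integrand is nonnegative by (2.3). □

### 2.3. The slope

Define

$$\ell_y(t):=\Big(y+\frac1y\Big)\tanh(yt)-t.$$

For odd $f$ with bounded derivative, (2.3) and Gaussian integration by parts give

$$\mathbb E[\ell_yf]=\mathbb E\Big[\Big(\frac1y-Z\Big)f\Big]=\frac{\mathbb Ef}y-\mathbb Ef'.\tag{2.4}$$

Fix $s,T>0$ and $m\in(0,1)$, and let $x,a,h$ be as in Proposition 2.1(d). We attach to this point the quantities

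$$q:=x(0)\ge m^2,\quad D_0:=D_x(0),\quad b:=\frac{\beta s\sqrt q}{D_0},\quad y:=\frac hb,\quad f(t):=U_a(b^2/2,\,bt).\tag{2.5}$$

**Proposition 2.3.** *The function $f$ is odd and increasing. On $t>0$, the ratio $f(t)/\tanh(bt)$ is nondecreasing and at most $1$. Moreover $U_a(0,u)=\mathbb Ef(u/b+Z)$, and*

$$m=\mathbb Ef,\qquad q=\mathbb Ef^2,\qquad Tb=s\sqrt q+\mathbb Ef',\tag{2.6}$$

$$\partial_mF_T(s,m)=m-Tby=y\big(\mathbb E[\ell_yf]-s\sqrt q\big),\tag{2.7}$$

$$m\ge\mathbb E\tanh\big(by+bZ/\sqrt q\big).\tag{2.8}$$

*Proof.* We have $D_x=D_0$ on $[0,q]$ and $D_x\ge D_0$ everywhere. Hence $a(0)=b^2/2$ and $\sup a\le b^2/(2q)$. Lemma 2.2 with $S=b^2/(2q)$ gives the shape of $f$ and (2.8).

On $[0,b^2/2)$ we have $\zeta=0$. So $U_a(0,u)=\mathbb Ef(u/b+Z)$, and $X_{b^2/2}$ has the law of $bY$. The relations $m=U_a(0,h)$ and $q=z_{a,m}(0)$ are then the first two identities of (2.6). Proposition 2.1(b) gives $D_0=1-\beta\,\mathbb Ef'/b$, which is the third. Finally, (2.7) follows from (2.4) and (2.6). □

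## 3. A uniform bound and the replica symmetric line

In this section, we bound $\mathbb E[\ell_yf]$ over all increasing $f$, and we parametrize the solutions of (1.1).

### 3.1. Increasing functions

We will use the following observation several times. Suppose that a function $k$ on $\mathbb R_+$ is nonnegative up to some $t_*$ and nonpositive afterwards, and that $\mathbb Ek(|Y|)=0$. Then

$$\mathbb E[k(|Y|)\,r(|Y|)]\le0\qquad\text{for every bounded nondecreasing }r,\tag{3.1}$$

because $k\cdot(r-r(t_*))\le0$.

Let $\gamma$ be the standard Gaussian density and $\mathsf m(y):=\mathbb P(|Z|\le y)$. The density of $|Y|$ is $p(t)=2\gamma(y)e^{-t^2/2}\cosh(yt)$. Put

$$s_0(y):=\mathbb E\ell_y(|Y|)=\frac{\mathsf m(y)}y-2\gamma(y)=2y^2\int_0^1t^2\gamma(yt)\,dt,$$

$$\eta(y):=\frac{\gamma(y)s_0(y)}{y^2},\qquad \bar s(y):=s_0(y)\sqrt{1+1.2\,\eta(y)}.$$

The integral shows that $s_0/y^2$ decreases from $\frac23\gamma(0)<0.266$. It also gives $s_0/y\le\gamma(1)<0.242$, since $u\gamma(u)\le\gamma(1)$. Hence $\eta$ and $\bar s/y^2$ decrease, and $\bar s/y^2<0.29$. Also $\bar s$ tends to $0$ at $0$ and at $\infty$.

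TABLE 1. Gaussian values, rounded to nearest.

| $y$ | $\mathsf m(y)$ | $\gamma(y)$ | $s_0(y)$ |
|---|---|---|---|
| 1.3 | 0.8063990 | 0.1713686 | 0.277570 |
| 1.8 | 0.9281394 | 0.0789502 | 0.357733 |
| 1.95 | 0.9488239 | 0.0595947 | 0.367387 |
| 2 | 0.9544997 | 0.0539910 | 0.369268 |
| 2.1 | 0.9642712 | 0.0439836 | 0.371210 |
| 2.14 | 0.9676452 | 0.0404076 | 0.371356 |
| 2.2 | 0.9721931 | 0.0354746 | 0.370957 |

**Proposition 3.1.** *The function $\bar s$ is increasing on $(0,2]$. For every $y>0$ and every bounded odd nondecreasing $f$,*

$$\mathbb E[\ell_yf]\le\min\big\{\bar s(y),\sqrt{0.13829}\,\big\}\,(\mathbb Ef^2)^{1/2}.$$

*Proof. Step 1: monotonicity.* Let $\vartheta:=ys_0'/s_0=2y^2\gamma/s_0-1$. It decreases, because

$$\frac1{1+\vartheta(y)}=\int_0^1t^2e^{y^2(1-t^2)/2}\,dt.$$

Table 1 gives $0.169<\vartheta(2)<0.17$, $\vartheta(2.1)>0$ and $-0.0034<\vartheta(2.14)<0$. We have $y\eta'/\eta=\vartheta-2-y^2$ and $(2+y^2)\gamma(y)\le2\gamma(0)<0.8$. So on $(0,2]$,

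$$y(\log\bar s^2)'\ge2\vartheta-1.2\,\eta\,(2+y^2)\ge0.338-1.2\cdot0.266\cdot0.8>0.$$

*Step 2: comparison with a ramp.* For a constant $\kappa$ to be chosen, put

$$t_1:=\kappa s_0/y^2,\qquad \varepsilon:=\gamma(y)\,t_1\cosh(yt_1).$$

Let $\rho(t):=c\min(t/t_1,1)$, with $c$ chosen so that $\mathbb E\rho(|Y|)=s_0$. We have $p\le2\varepsilon/t_1$ on $[0,t_1]$. So, provided $\varepsilon<1$, we get $c\le s_0/(1-\varepsilon)$ and

$$\mathbb E\rho(|Y|)^2\le s_0^2+\mathbb E\big(c-\rho(|Y|)\big)^2\le s_0^2+\tfrac23c^2\varepsilon\le s_0^2(1+K\eta),\qquad K:=\frac{2\kappa\cosh(yt_1)}{3(1-\varepsilon)^2}.$$

Suppose that

$$\kappa\Big(1-\frac{(1+y^2)t_1^2}3\Big)(1-\varepsilon)\ge1.\tag{3.2}$$

Since $\tanh u\ge u-u^3/3$ for $u\ge0$, this gives $\ell_y(t_1)\ge c$. As $\ell_y$ is concave on $\mathbb R_+$ and vanishes at $0$, the function $\ell_y-\rho$ is then first nonnegative and later nonpositive. By (3.1) and the Cauchy–Schwarz inequality,

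$$\mathbb E[\ell_yf]\le\mathbb E[\rho(|Y|)f(|Y|)]\le s_0\sqrt{1+K\eta}\;(\mathbb Ef^2)^{1/2}.$$

*Step 3: constants.* For any $y$, take $\kappa=1.25$. Then $t_1\le0.3325$, $yt_1\le0.3025$, $\cosh(yt_1)<1.047$ and $\varepsilon<0.139$. The left side of (3.2) is at least $1.25\cdot0.932\cdot0.861>1$, and $K<1.2$. This proves the bound by $\bar s$. For $y\le2$, Step 1 gives $\bar s(y)^2\le\bar s(2)^2<0.138$.

For $y\ge2$, take $\kappa=1.03$. Here $s_0/y$ decreases, since $\vartheta<1$. Hence $t_1<0.096$, $yt_1<0.191$, $\cosh(yt_1)<1.019$ and $\varepsilon<0.006$. Again (3.2) holds, and now $K<0.71$.

On $[2,2.1]$ we have $s_0\le0.37121$ and $\eta<0.005$. On $[2.1,\infty)$ we have $\eta<0.00371$, and concavity of $\log s_0$ in $\log y$ gives

$$s_0\le s_0(2.14)\,(2.14/2.1)^{0.0034}<0.37138.$$

In both cases $s_0^2(1+0.71\,\eta)<0.13829$. □

**Corollary 3.2.** *For every $T\ge0$, $\alpha_c(T)\le0.13829$.*

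*Proof.* If $s^2\ge0.13829$ and $T>0$, then $d_T(s)=0$ by (2.7) and Proposition 3.1. Letting $T\to0$ gives $d_0(s)=0$. □

### 3.2. The replica symmetric line

Let $0<T<1$. Integrating the derivative in the mean, we get

$$\frac{\mathbb E\tanh(bY)}{by}=1-\int_0^1\mathbb E\tanh^2\big(b(\theta y+Z)\big)\,d\theta.\tag{3.3}$$

The right side goes from $1$ to $0$ as $b$ goes from $0$ to $\infty$, with negative derivative. So there is a unique $b_T(y)>0$ at which it equals $T$. The function $b_T(y)$ is smooth in $(T,y)$ and strictly decreasing in $T$, and

$$\mathbb E\tanh(bY)>Tby\iff b<b_T(y).\tag{3.4}$$

With $q=\mathbb E\tanh^2(bY)$, define

$$\mathsf s(y,b):=\frac{b\,(q-1+T)}{\sqrt q},\qquad s_T(y):=\mathsf s(y,b_T(y)).$$

The integrand in (3.3) is smaller than $q$ for $\theta<1$, so $s_T>0$. By (2.4),

$$s_T(y)=\frac{\mathbb E[\ell_y(Y)\tanh(bY)]}{(\mathbb E\tanh^2(bY))^{1/2}}\qquad\text{at } b=b_T(y).\tag{3.5}$$

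In particular $s_T\le\bar s$.

In the variables $b=\beta\sqrt{\alpha r}$ and $y=\beta m/b$, the system (1.1) with $m>0$ reads $b=b_T(y)$ and $\alpha=s_T(y)^2$. Therefore

$$\alpha_{\rm AGS}(T)=\max_{y>0}s_T(y)^2.\tag{3.6}$$

The maximum is attained and is continuous in $T$, because $\bar s$ vanishes at $0$ and at $\infty$.

**Lemma 3.3.** *The function $\alpha_{\rm AGS}$ has the expansion (1.2).*

*Proof.* Put $\varepsilon=1-T$, $b=b_T(y)$ and $v=b\sqrt{1+y^2}$. All error terms below are uniform in $y$. The integral in (3.3) equals $\varepsilon$. Restricting it to $\theta\ge1/2$ and $Z\ge1/2$ gives $\tanh^2(v/2)=O(\varepsilon)$, so $v^2=O(\varepsilon)$. Since $\tanh^2u=u^2+O(u^4)$,

$$\varepsilon=b^2(1+y^2/3)+O(v^4),\qquad q=v^2+O(v^4).$$

Hence

$$s_T(y)=\frac{b(q-\varepsilon)}{\sqrt q}=\frac{2y^2}{(3+y^2)\sqrt{1+y^2}}\,\varepsilon+O(\varepsilon^2).$$

The coefficient of $\varepsilon$ is largest when $y^4-3y^2-6=0$, that is, at $y^2=(3+\sqrt{33})/2$. Its square there is $(11\sqrt{33}-59)/16$. □

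## 4. The exact capacity

In this section, we prove Theorem 1.1. Both inclusions come from one sign change.

### 4.1. Regular points

Fix $T\in(0,1)$. For $y>0$, we mark the replica symmetric quantities with a hat:

$$\hat b:=b_T(y),\quad \hat f(t):=\tanh(\hat bt),\quad \hat m:=\mathbb E\hat f=T\hat by,\quad \hat q:=\mathbb E\hat f^2,\quad \hat n:=\mathbb E[\ell_y\hat f]>0.$$

Put $c:=\hat n/\hat q$ and $k:=\ell_y-c\hat f$, so that $\mathbb E[k\hat f]=0$. We call $y$ *regular* if $k'(0)\ge0$, that is, if $c\hat b\le y^2$.

Since $2u/\sinh(2u)$ decreases on $u>0$, a logarithmic derivative shows that

$$\tanh(b_1t)/\tanh(b_2t)\ \text{ is nondecreasing in }t>0\text{ when }0<b_1\le b_2.\tag{4.1}$$

**Lemma 4.1.** *Let $y$ be regular. If $\psi$ is odd and $\psi/\hat f$ is bounded and nondecreasing on $(0,\infty)$, then $\mathbb E[k\psi]\le0$. Moreover,*

$$\mathbb E[k\hat f'']<0,\qquad \mathbb E[k\,Y\hat f']>0.\tag{4.2}$$

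*Proof.* We claim that on $\mathbb R_+$ the function $k$ is first nonnegative and then nonpositive. If $\hat b\le y$, then $k/\hat f$ decreases, by (4.1) and because $t/\hat f(t)$ increases.

If $\hat b>y$, we use the variable $v=\operatorname{sech}^2(yt)\in(0,1]$ and write

$$k'(t)=(1+y^2)v-1-c\hat b\operatorname{sech}^2(\hat bt).$$

The derivative of $\operatorname{sech}^2(\hat bt)$ in $v$ is $\hat b\chi(\hat bt)/(y\chi(yt))$, where $\chi=\operatorname{sech}^2\cdot\tanh$. This ratio decreases in $t$, because

$$\frac{u\chi'(u)}{\chi(u)}=\frac{2u}{\sinh(2u)}-2u\tanh u$$

decreases in $u$. So the ratio increases in $v$, and $k'$ is concave in $v$. Now $k'$ is nonnegative at $v=1$ and tends to $-1$ as $v\to0$. Hence $k$ first increases and then decreases. As $k(0)=0$, the claim follows.

The first assertion is (3.1), applied to $k\hat f$ and $r=\psi/\hat f$. The inequality is strict when $r$ is strictly increasing, since the zeros of $k$ are isolated. This is the case for $\hat f''/\hat f=-2\hat b\hat f'$ and for $-t\hat f'/\hat f=-2\hat bt/\sinh(2\hat bt)$. □

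The next lemma is the only place in this section where the size of $T$ matters.

**Lemma 4.2.** *Let $1/20\le T<1$. There is $y_0\ge0$ such that every $y>y_0$ is regular and $\bar s(y)<\sqrt{\alpha_{\rm AGS}(T)}$ for $0<y\le y_0$. In particular, every maximizer in (3.6) exceeds $y_0$.*

*Proof.* By (2.3), $\mathbb E\tanh^2(yY)=\mathbb E\tanh(yY)\le\mathbb E[yY]=y^2$. So (2.3) and the Cauchy–Schwarz inequality give $\hat m\le\min(1,y)\sqrt{\hat q}$. Since $c\hat b=s_T(y)\hat m/(Ty\sqrt{\hat q})$, a point $y$ that is not regular satisfies

$$T<\bar s(y)\min(y^{-3},y^{-2}).$$

For $T\ge0.29$ there is no such point, and we take $y_0=0$.

We cover the other temperatures by three intervals $[T_-,T_+]$. Recall that $\bar s/y^3$ decreases and that $\bar s$ increases on $(0,2]$. So it is enough to find, for each interval, a number $y_0\le2$ with

$$\bar s(y_0)\le T_-y_0^3,\qquad \bar s(y_0)<s_T(2.1)\quad\text{for }T\in[T_-,T_+].\tag{4.3}$$

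Let $y=2.1$. For $t\ge0$, the mean value theorem gives $\gamma(y-t)-\gamma(y+t)\le2\gamma(1)t$. Also

$$\ell_y(t)p(t)=2\gamma(y)e^{-t^2/2}\sum_{j\ge0}\frac{(y^2-2j)\,y^{2j}\,t^{2j+1}}{(2j+1)!}\le2\gamma(y)y^2t.$$

To see the inequality, compare the series term by term with that of $y^2te^{t^2/2}$; the terms with $j\ge3$ are negative. We integrate these two bounds against $1-\tanh(bt)$, using $\int_0^\infty t(1-\tanh bt)\,dt=\pi^2/(24b^2)$. This gives, for every $b>0$,

$$\mathbb E\tanh(bY)\ge0.964-\frac{0.2}{b^2},\qquad \mathbb E[\ell_y(Y)\tanh(bY)]\ge0.3712-\frac{0.16}{b^2}.\tag{4.4}$$

In each row of Table 2, $m_0$ and $n_0$ are lower bounds for the right sides of (4.4) at $b=b_0$, and $m_0\ge2.1\,T_+b_0$. By (3.3), $\hat b\ge b_0$, and so $\hat m\ge m_0$ and $\hat n\ge n_0$. Since $\hat n=\hat b(\hat q-1+T)$ and $2.1\,n_0<m_0$,

$$s_T(2.1)=\frac{\hat n}{\sqrt{1-T+2.1\,T\hat n/\hat m}}\ge s_-:=\frac{n_0}{\sqrt{1-T_-+2.1\,T_-n_0/m_0}}.$$

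The last three columns now give (4.3). □

TABLE 2. Constants for Lemma 4.2.

| $[T_-,T_+]$ | $b_0$ | $m_0$ | $n_0$ | $y_0$ | $\bar s(y_0)<$ | $T_-y_0^3>$ | $s_->$ |
|---|---|---|---|---|---|---|---|
| $[0.05,0.07]$ | 6.5 | 0.959 | 0.3674 | 1.95 | 0.3687 | 0.370 | 0.369 |
| $[0.07,0.13]$ | 3.45 | 0.947 | 0.3577 | 1.8 | 0.3597 | 0.408 | 0.360 |
| $[0.13,0.29]$ | 1.4 | 0.861 | 0.2895 | 1.3 | 0.2823 | 0.285 | 0.295 |

### 4.2. The upper bound

**Proposition 4.3.** *If $1/20\le T<1$, then $\mathcal W_T\subset(0,\alpha_{\rm AGS}(T))$.*

*Proof.* Suppose that $\partial_mF_T(s,m)>0$, and take $q,b,y,f$ from (2.5). By (2.7),

$$s\sqrt q<\mathbb E[\ell_yf].$$

If $y\le y_0$, Proposition 3.1 and Lemma 4.2 give $s<\bar s(y)<\sqrt{\alpha_{\rm AGS}(T)}$.

If $y>y_0$, then $y$ is regular. By Proposition 2.3 and (2.3), we have $\mathbb E\tanh(bY)\ge\mathbb Ef=m>Tby$. So $b<\hat b$ by (3.4). Hence

$$\frac{f(t)}{\hat f(t)}=\frac{f(t)}{\tanh(bt)}\cdot\frac{\tanh(bt)}{\tanh(\hat bt)}$$

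is a product of two positive bounded nondecreasing functions on $(0,\infty)$. Lemma 4.1 and the Cauchy–Schwarz inequality give

$$\mathbb E[\ell_yf]\le c\,\mathbb E[\hat ff]\le c\sqrt{\hat q\,q}=s_T(y)\sqrt q.$$

So $s<s_T(y)\le\sqrt{\alpha_{\rm AGS}(T)}$. □

### 4.3. The lower bound

We first show that the de Almeida–Thouless condition holds at every regular point where $s_T$ is not rising.

**Lemma 4.4.** *If $y$ is regular and $s_T'(y)\le0$, then $\mathbb E\hat f'^2<\hat q$.*

*Proof.* Put $\iota:=yb_T'(y)/b_T(y)$. The total derivative of $\hat f(y+Z)$ in $y$ is $\hat f'+\iota Y\hat f'/y$. We differentiate $\mathbb E\hat f=T\hat by$, and use $\mathbb E[Y\hat f']=y\mathbb E\hat f'+\mathbb E\hat f''$ and (2.4). This gives

$$\iota=-\frac{y\hat n}{y\hat n-\mathbb E\hat f''}.$$

Since $\mathbb E\hat f''<0$, we have $\iota>-1$.

Let $\omega(t):=y+1/y-t-c\hat f(t)$. By (2.3), $\mathbb E[\omega\psi]=\mathbb E[k\psi]$ for odd $\psi$. Differentiating $s_T=\mathbb E[(1/y-Z)\hat f]/\sqrt{\hat q}$, we obtain

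$$y\sqrt{\hat q}\,s_T'(y)=-\frac{\hat m}y+y\,\mathbb E[\omega\hat f']+\iota\,\mathbb E[k\,Y\hat f'].$$

Gaussian integration by parts in $\mathbb E[(Y-y)\,\omega\hat f']$ gives

$$y\,\mathbb E[\omega\hat f']=\mathbb E[k\,Y\hat f']-\mathbb E[k\hat f'']+\mathbb E\hat f'+c\,\mathbb E\hat f'^2.$$

As $\hat m/y-\mathbb E\hat f'=c\hat q$, it follows that

$$y\sqrt{\hat q}\,s_T'(y)=c\big(\mathbb E\hat f'^2-\hat q\big)-\mathbb E[k\hat f'']+(1+\iota)\,\mathbb E[k\,Y\hat f'].$$

The last two terms are positive by (4.2), so the first is negative. □

We use Lopatto's theorem [11, Theorem 1.1 and Remark 6.2] in the following form. Let $B,h>0$, and suppose that

$$q=\mathbb E\tanh^2(h+B\sqrt q\,Z),\qquad B^2\,\mathbb E\operatorname{sech}^4(h+B\sqrt q\,Z)\le1.$$

Then the constant path $q$ minimizes $\phi_{B^2x/2}(0,h)+\frac{B^2}4\int_0^1x^2$ over $x\in\mathcal Q_1$, with horizon $S=B^2/2$. Up to a constant, this is the Parisi functional of the Sherrington–Kirkpatrick model. The next lemma transfers the statement to (2.2).

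**Lemma 4.5.** *Let $y,b>0$, and put $m=\mathbb E\tanh(bY)$, $q=\mathbb E\tanh^2(bY)$ and $s=\mathsf s(y,b)$. If $s>0$ and $b^2\,\mathbb E\operatorname{sech}^4(bY)\le q$, then $\partial_mF_T(s,m)=m-Tby$.*

*Proof.* Put $B=b/\sqrt q$ and $h=by$, so that Lopatto's theorem applies. For the constant path $a=b^2/2$, we have $\lambda(a,m)=h$ and $z_{a,m}=q$. The function

$$P(x,u):=\phi_{B^2x/2}(0,u)-um+\frac{B^2}4\int_0^1x^2$$

is jointly convex in the law of $x$ and in $u$ [6, Theorem 4(i)]. Its derivative in $u$ is continuous and vanishes at $(q,h)$. If $(x_\varepsilon,u_\varepsilon)$ is a segment from $(q,h)$ in these variables, then

$$P(x_\varepsilon,u_\varepsilon)=P(x_\varepsilon,h)+o(\varepsilon)\ge P(q,h)+o(\varepsilon).$$

By convexity, $(q,h)$ is a global minimizer of $P$. Minimizing in $u$, we see that $\frac{B^2}4\int x^2-g_m(B^2x/2)$ is smallest at $x=q$. With Proposition 2.1(c), this gives

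$$J_m(x)\ge\frac{B^2}2\int_0^1x^2-g_m(B^2x/2)\ge J_m(q)+\frac{B^2}4\int_0^1(x^2-q^2).\tag{4.5}$$

Next, $D_q=\beta s/B$ on $[0,q]$, by the definition of $\mathsf s$. So $s^2\beta^2R_q(v)\le B^2v$, with equality for $v\le q$. For any $x$ with $D_x(0)>0$, convexity of $1/D$ and (2.1) give

$$\frac{s^2}2\int_0^1\Big(\frac1{D_x}-\frac1{D_q}\Big)\ge-\frac{s^2\beta}2\int_0^1\int_q^{x(\theta)}R_q(v)\,dv\,d\theta\ge-\frac{TB^2}4\int_0^1(x^2-q^2).$$

Adding $T$ times (4.5) shows that the constant path $q$ is the minimizer in (2.2). The associated path is $a=b^2/2$, and Proposition 2.1(d) gives the slope. □

*Proof of Theorem 1.1.* By Proposition 4.3, it remains to show that $d_T(s)>0$ whenever $0<s<\max s_T$. Let

$$y_1:=\sup\{y:s_T(y)>s\}.$$

This number is finite, and it exceeds $y_0$ by Lemma 4.2. We have $s_T(y_1)=s$ and $s_T'(y_1)\le0$. By Lemma 4.4, the stability hypothesis of Lemma 4.5 holds strictly at $(y_1,b_T(y_1))$, and hence near this point.

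Since $q$ increases with $b$, the function $\mathsf s(y,\cdot)$ has positive derivative on the half-line where it is positive. So for $y$ near $y_1$ there is $b$ near $b_T(y_1)$ with $\mathsf s(y,b)=s$. Choose such a $y$ with $s_T(y)>s$. Then $b<b_T(y)$. Lemma 4.5 and (3.4) give $\partial_mF_T(s,m)>0$ at $m=\mathbb E\tanh(bY)$. □

**Corollary 4.6.** *$\alpha_{\rm AGS}$ is strictly decreasing on $[1/20,1)$.*

*Proof.* Let $T\in(1/20,1)$, and let $y$ maximize $s_T$, so that $y$ is regular. The derivative in $b$ of the quotient in (3.5) is $\mathbb E[k\,Y\hat f']/(\hat b\sqrt{\hat q})$, which is positive by (4.2). As $b_T(y)$ decreases strictly in $T$, we get $\alpha_{\rm AGS}(T')>\alpha_{\rm AGS}(T)$ for all $T'<T$ close to $T$. So on every compact subinterval, the continuous function $\alpha_{\rm AGS}$ attains its maximum only at the left end. □

## 5. Low temperature

In this section, we prove Theorem 1.2 and deduce the main theorem. We assume nothing about the structure of the optimizer, and we use the notation (2.5).

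### 5.1. Wells up to load 0.134

*Proof of Theorem 1.2(a).* Let $0<T\le1/20$ and $s^2\le0.134$, so that $s<0.3661$. Take $m=\mathsf m(2.2)$. Since $|f|\le1$ and $\mathbb Ef=m$,

$$\mathbb Ef'=\mathbb E[Zf]\le\mathbb E|Z+2.2|-2.2\,m=2\gamma(2.2).$$

With (2.6) and $q\ge m^2$, this gives $Tb/\sqrt q\le s+2\gamma(2.2)/m<0.4391$.

Suppose that $Tby\ge0.972$. Put $b_1:=0.4391\beta\ge8.78$ and $y_1:=2.213<0.972/0.4391$. By (2.8) and the monotonicity properties stated after (2.3),

$$m\ge\mathbb E\tanh\big(b_1(y_1+Z)\big)\ge\mathsf m(y_1)-2\gamma(y_1)\int_0^\infty(1-\tanh b_1t)\sinh(y_1t)\,dt.$$

Let $\theta:=\pi y_1/(2b_1)<0.396$. The moment generating function of the logistic law gives

$$\int_0^\infty b_1\operatorname{sech}^2(b_1t)\cosh(y_1t)\,dt=\frac\theta{\sin\theta}.$$

After an integration by parts, the previous integral is therefore $(\theta/\sin\theta-1)/y_1<0.013$. On the other hand, $\mathsf m(y_1)-m\ge2\gamma(y_1)\cdot0.013$. This is a contradiction.

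Hence $d_T(s)\ge m-0.972>10^{-4}$. This bound passes to the limit $T\to0$. □

### 5.2. Lowering the load

We first locate the points of positive slope.

**Lemma 5.1.** *Let $0<T\le1/20$, $s\ge0.36$ and $\partial_mF_T(s,m)>0$. Then $y>1.8$, $\sqrt q>0.87$ and $D_0>sy$.*

*Proof.* By (2.7) and Proposition 3.1, $\bar s(y)>0.36>\bar s(1.8)$, so $y>1.8$. Since $Tby<m\le\sqrt q$, we have $D_0=s\sqrt q/(Tb)>sy$.

By (2.6), $B:=b/\sqrt q\ge\beta s\ge7.2$. The function $\psi(v):=\mathbb E\tanh(B(1.8v+Z))$ is concave on $\mathbb R_+$ and vanishes at $0$. By (2.8), $\sqrt q\ge m\ge\psi(\sqrt q)$. The argument for the first bound in (4.4), with $\mathsf m(1.56)>0.881$, gives

$$\psi(0.87)\ge\mathsf m(1.566)-0.2/B^2>0.87.$$

By concavity, $\psi(v)>v$ on $(0,0.87]$. Hence $\sqrt q>0.87$. □

**Proposition 5.2.** *Under the assumptions of Lemma 5.1, there are arbitrarily small $\varepsilon>0$ with*

$$d_T(s-\varepsilon)>\partial_mF_T(s,m)+\varepsilon/25.$$

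*Proof.* Write $F=F_T$ and $D=D_x$, where $x$ is the minimizer at $(s,m)$ and $a$ is the associated path. We bound $F(s-\varepsilon,\cdot)$ from below at $m$ and from above at $m-\delta$.

*Step 1: the lower bound.* Let $\tilde x\in\mathcal Q_1$ with $\tilde D:=D_{\tilde x}>0$. Mix the law of $x$ with a small multiple of the law of $\tilde x$. Minimality of $x$ and convexity of $J_m$ give

$$TJ_m(\tilde x)\ge TJ_m(x)+\frac{s^2}2\int_0^1\frac{\tilde D-D}{D^2}.$$

We add to this the integral of the elementary inequality

$$\frac{(s-\varepsilon)^2}{2\tilde D}\ge\frac{s(s-\varepsilon)}D-\frac{s^2\tilde D}{2D^2}.$$

The terms in $\tilde D$ on the right cancel. Minimizing over $\tilde x$, we obtain

$$F(s-\varepsilon,m)\ge F(s,m)-s\varepsilon\int_0^1\frac1D.\tag{5.1}$$

*Step 2: a trial path.* For small $\delta>0$, we keep $a$ fixed and put

$$\tilde x:=z_{a,m-\delta},\qquad \Delta:=D-D_{\tilde x}.$$

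We claim that $\tilde x\le x$. The drift of $X$ is odd, so $|X|$ is a Markov process with continuous paths. Start two copies at $\lambda(a,m-\delta)$ and $\lambda(a,m)$, and merge them when they meet. They stay ordered, and $U_a^2$ increases with $|u|$, which proves the claim. Consequently

$$0\le\Delta(w)\le\Delta(0)\quad\text{for all }w,\qquad \Delta(w)=\Delta(0)\quad\text{for }w\le\tilde x(0).\tag{5.2}$$

Also $\tilde x(0)=\mathbb Ef(\lambda(a,m-\delta)/b+Z)^2\to q$ as $\delta\to0$.

By Proposition 2.1(b), $D_{\tilde x}(0)=1-\beta\,\partial_uU_a(0,\lambda(a,m-\delta))$. Since $U_a(0,u)=\mathbb Ef(u/b+Z)$, we get

$$\frac{\Delta(0)}\delta\to\frac{\beta\kappa}b,\qquad \kappa:=-\frac{\mathbb Ef''}{\mathbb Ef'}=y-\frac{\mathbb E[Yf']}{\mathbb Ef'}.$$

The functions $-f''$ and $tf'(t)$ are odd, nonnegative on $\mathbb R_+$ and not identically zero. So $0<\kappa<y$ by (2.3). We now choose

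$$\varepsilon:=\frac{s\Delta(0)}{D_0},\qquad\text{so that}\qquad \frac\varepsilon\delta\to\frac\kappa{\sqrt q}\in\Big(0,\frac y{\sqrt q}\Big).\tag{5.3}$$

*Step 3: the upper bound.* We use $\tilde x$ in (2.2) at $(s-\varepsilon,m-\delta)$. By Proposition 2.1(b),(c),

$$TJ_{m-\delta}(\tilde x)-TJ_m(x)=T\int_0^1(\tilde x-x)a+Th\delta-\frac{\delta^2}{2(1-D_0)}+o(\delta^2).$$

Uniformly in $w$,

$$\frac1{D_{\tilde x}}=\frac1D+\frac\Delta{D^2}+\frac{\Delta^2}{D^3}+O(\delta^3).$$

Since $R_x$ increases and $a=\frac12s^2\beta^2R_x(x)$, the identity (2.1) gives

$$T\int_0^1(\tilde x-x)a+\frac{s^2}2\int_0^1\frac\Delta{D^2}\le0.$$

Collecting the remaining terms, we obtain

$$\begin{aligned}F(s-\varepsilon,m-\delta)\le{}&F(s,m)-\delta\,\partial_mF(s,m)-s\varepsilon\int_0^1\frac1D-\frac{\delta^2D_0}{2(1-D_0)}\\&+\frac12\int_0^1\Big(\varepsilon-\frac{s\Delta}D\Big)^2\frac{dw}D+o(\delta^2).\end{aligned}\tag{5.4}$$

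By (5.2) and the choice of $\varepsilon$, the last integrand vanishes for $w\le\tilde x(0)$. Elsewhere it is at most $\varepsilon^2/D_0$.

*Step 4: conclusion.* We subtract (5.4) from (5.1), divide by $\delta$, and apply the mean value theorem. With (5.3), this gives

$$d_T(s-\varepsilon)\ge\partial_mF(s,m)+\frac\delta2\Big(\frac{D_0}{1-D_0}-\frac{(1-q)y^2}{qD_0}\Big)+o(\delta).$$

By Lemma 5.1, $D_0>0.36\,y>0.648$ and $(1-q)/q<1/3$. So the bracket is at least

$$D_0\Big(\frac1{0.352}-\frac1{3\cdot0.36^2}\Big)>0.267\,D_0>0.096\,y.$$

For small $\delta$ we have $\delta y>0.87\,\varepsilon$, by (5.3). Since $0.048\cdot0.87>1/25$, the proof is complete. □

*Proof of Theorem 1.2(b).* Let $T>0$, and let $s_3$ maximize the continuous function $d_T(s)+s/25$ on $[s_1,s_2]$. Then $d_T(s_3)\ge d_T(s_2)>0$, so $d_T(s_3)$ is attained at some $m\in(0,1)$. If $s_3>s_1$, Proposition 5.2 at $(s_3,m)$ contradicts maximality. Hence $s_3=s_1$, which gives the claim. The case $T=0$ follows from $d_T\to d_0$. □

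### 5.3. The critical line

*Proof of Theorem 1.3.* For $T\ge1/20$, part (a) is Theorem 1.1. Let $T\le1/20$. The set $\mathcal W_T$ is open, by continuity of $d_T$ when $T>0$ and by Proposition 2.1(e) when $T=0$. It is bounded by Corollary 3.2. By Theorem 1.2, it contains $(0,0.134]$, and with any $\alpha\ge0.36^2$ it contains $[0.36^2,\alpha]$. As $0.36^2<0.134$, this proves (a) and the lower bound in (c).

The upper bound in (c) is Corollary 3.2. Part (b) is Theorem 1.1 with Corollary 4.6 and Lemma 3.3.

For (d), continuity on $[1/20,\infty)$ follows from (b), the continuity of $\alpha_{\rm AGS}$, and $\alpha_c=0$ on $[1,\infty)$. Now let $T_n\to T$ in $[0,1/20]$, so that $d_{T_n}(s)\to d_T(s)$ for every $s>0$. If $s^2<\alpha_c(T)$, then $d_T(s)>0$, and so $s^2\in\mathcal W_{T_n}$ for large $n$. Hence $\liminf\alpha_c(T_n)\ge\alpha_c(T)$.

Conversely, suppose that $\alpha_c(T)<s_1^2<s_2^2<\alpha_c(T_n)$ along a subsequence. Then $s_1>0.36$ by (c), and $d_{T_n}(s_2)>0$ by (a). Theorem 1.2(b) gives $d_{T_n}(s_1)\ge(s_2-s_1)/25$. In the limit $d_T(s_1)>0$, which contradicts $s_1^2>\alpha_c(T)$. □

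**Remark 5.3.** As $T\to0$, we have $b_T(y)\to\infty$ and $s_T(y)\to s_0(y)$ locally uniformly in $y>0$, by (3.3) and (3.5). Since $s_T\le\bar s$, it follows that $\alpha_{\rm AGS}(T)\to\max s_0^2<0.13793$. On the other hand, Theorem 1.3(d) and [16, Theorem 1.4(c)] give $\alpha_c(T)\to\alpha_c(0)\ge0.138198129$. So $\alpha_c(T)>\alpha_{\rm AGS}(T)$ for all small $T>0$.

## Use of AI

An AI system derived the results and wrote this paper. No code was run.
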